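# A Tight Rank–Accuracy Trade-off for Convex Fidelity Losses in Outlier-Robust Phase Retrieval

Claude

*Autonomous unpublished manuscript*

## Abstract

In outlier-robust phase retrieval, a unit vector $x\in\mathbb R^d$ must be recovered from Gaussian samples $(a_i,\langle a_i,x\rangle^2)$ after an adversary replaces a small constant fraction of the pairs. Without outliers, one can minimize a fixed loss over $d\times p$ matrices $Z$ with $p$ constant, and every local minimizer satisfies $ZZ^\top=xx^\top$. We determine the rank needed when outliers are present. We consider all losses that are convex in the predicted intensity and minimized at the observed one, with no regularizer, and with sample weights known only to satisfy a spectral bound. For $n\ge Cd$ samples, the least rank at which such a loss can keep every local minimizer within $\Delta$ of $xx^\top$ is $\Theta(\min\{1/\Delta,d\})$. Exact recovery requires $p=d$. The corruptions that prove the lower bound leave both the covariance and the intensity-weighted covariance close to their clean values.

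## 1 Introduction

Phase retrieval asks for a signal given the squared magnitudes of linear measurements. It is a standard example of a nonconvex problem with a benign landscape: for Gaussian measurements, natural objectives have no spurious local minima [16, 17, 21]. We study whether this property survives corruption of the data.

**Problem 1.1** (Outlier-Robust Phase Retrieval [1, 4]). *Fix a unit vector $x\in\mathbb R^d$. Draw $a_1,\dots,a_n$ independently from $\mathcal N(0,I)$ and set $y_i=\langle a_i,x\rangle^2$. An adversary inspects these clean samples and overwrites at most $\epsilon n$ pairs $(a_i,y_i)$. We call the result an $\epsilon$-corruption. The goal is to estimate $xx^\top$ from it.*

The authors of [1] solve this problem to any precision $\Delta$ in nearly-linear time, with polylogarithmic dependence on $1/\Delta$. They are motivated by the fragility of landscape analyses, but their algorithm does not minimize a single objective. It reweights the samples to obtain a spectral initialization, and then estimates the gradient robustly afresh at every step.

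One might hope to improve this to a global landscape result. We would reweight once, as Cheng and Ge [7] do for matrix completion, and then accept any local minimizer of

$$F(Z)=\sum_{i=1}^n w_i\,\ell\big(\|Z^\top a_i\|_2^2,\;y_i\big),\qquad Z\in\mathbb R^{d\times p}. \tag{1}$$

We are free to choose the loss $\ell$ and the rank $p$. Computing a gradient directly takes $O(ndp)$ time, so we want $p$ small.

**Definition 1.2** (Fidelity Loss). *A fidelity loss is a Borel function $\ell:[0,\infty)^2\to[0,\infty]$, bounded on compact subsets of $(0,\infty)^2$, such that $q\mapsto\ell(q,y)$ is convex and $\ell(y,y)=0$. Samples with negative labels contribute zero to* (1).

Examples include $(q-y)^2$, $|q-y|$, the Huber loss, the amplitude loss $(\sqrt q-\sqrt y)^2$ and the Poisson loss. Each may also be truncated according to $y$.

Put $\delta=10^{-3}$, and let $\epsilon_0\le\delta/10$ be a small universal constant. Weights $w$ are *admissible* if

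$$\sum_i w_i=1,\qquad 0\le w_i\le\frac1{(1-2\epsilon_0)n},\qquad \sum_i w_ia_ia_i^\top\preceq(1+\delta)I .$$

This is the usual guarantee of a spectral filter.

**Definition 1.3** (Accurate and Benign Objectives). *The objective $F$ is $\Delta$-accurate if it attains its minimum and every global minimizer satisfies $\|ZZ^\top-xx^\top\|_2\le\Delta$. It is $\Delta$-benign if, in addition, every local minimizer satisfies this bound.*

On $O(d)$ clean samples, the amplitude loss is $0$-benign at constant rank [17]. This leads to our question:

> *How large must $p$ be for some fidelity loss to be $\Delta$-benign under every $\epsilon$-corruption and every admissible weighting?*

### 1.1 Our Results

Our main result says that below full rank, every fidelity loss is either biased or has a spurious local minimum.

**Theorem 1.4** (Main). *For every $\epsilon\in(0,1/2)$ there are $c,C>0$ with the following property. Let $1\le p<d$ and $n\ge Cd$, and let $\ell$ be a fidelity loss. With probability at least $0.99$, the clean samples have an $\epsilon$-corruption that satisfies*

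$$\Big\|\frac1n\sum_i a_ia_i^\top-I\Big\|_2\le\epsilon,\qquad \Big\|\frac1n\sum_i y_ia_ia_i^\top-(I+2xx^\top)\Big\|_2\le\epsilon, \tag{2}$$

$$\big|\,\|a_i\|_2^2-d\,\big|\le\epsilon d+Cp\quad\text{whenever } y_i\ne\langle a_i,x\rangle^2, \tag{3}$$

*and for which, with uniform weights, at least one of the following holds.*

*(i) $F$ is not $(c/p)$-accurate.*

*(ii) $F$ has a local minimizer $Z_0$ of rank $p$ with $Z_0^\top x=0$. If $p\le c\sqrt n$, it is strict: $F(Z)>F(Z_0)$ for all nearby $Z$ with $ZZ^\top\ne Z_0Z_0^\top$.*

*For $\ell(q,y)=|q-y|$, the corruption can be chosen so that (ii) holds.*

The loss may depend on $n,d,p$ and $\epsilon$, but not on the samples. The rate $1/p$ and the range $p<d$ are both optimal.

**Theorem 1.5** (Matching Upper Bound). *There is a universal constant $C$ such that, for $\epsilon\le\epsilon_0$ and $n\ge Cd$, the following holds with probability at least $0.99$ for all $\epsilon$-corruptions and all admissible weights. For every $p\ge C$, a truncated Huber loss depending only on $p$ makes $F$ $(C/p)$-benign. For $p=d$, the loss $|q-y|$ makes $F$ $0$-benign.*

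**Corollary 1.6.** *Fix $\epsilon\in(0,\epsilon_0]$. There are $c,C>0$ such that the following holds for $n\ge Cd$ and $\Delta\in[0,1/2]$. Let $p^*$ be the least rank at which some fidelity loss is, with probability at least $1/2$, $\Delta$-benign for all $\epsilon$-corruptions and all admissible weights. Then*

$$\min\{c/\Delta,\ d\}\le p^*\le\min\{C/\Delta,\ d\}.$$

*In particular, $p^*=d$ whenever $\Delta\le c/d$.*

We make three remarks. First, the rank must grow linearly in $1/\Delta$, whereas the cost of the algorithm in [1] grows polylogarithmically. At precision $c/d$, no factorization smaller than the full semidefinite program is benign.

Second, by (2), uniform weights are admissible for our corruptions when $\epsilon\le\epsilon_0$. They also meet the eigenvalue guarantees proved for Ky Fan reweighting in [1, Lemma 4.1]. Hence no analysis based only on those guarantees can establish a benign landscape. By (3), when $p=o(d)$ the mislabeled vectors also have nearly the correct length. We make no claim about filters that use other information.

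Third, the restriction to fidelity losses cannot simply be dropped. Appendix B shows that the conclusion fails if one allows a suitably large weight decay.

### 1.2 Our Approach and Techniques

The adversary has two attacks, and a loss that resists the first is exposed to the second.

**Step 1: Accuracy Forces Curvature.** Let $\Lambda$ be the largest slope of the loss on a suitable compact range. Outliers can push on the minimizer with a force of order $\Lambda$. If the minimizer moves by at most $\Delta$, the loss must have curvature $\Omega(\Lambda/\Delta)$ at some pair $(q^*,y^*)$. Similar tests show that slopes of order $\Lambda$ occur with both signs.

**Step 2: Curvature Creates a Trap.** Choose $Z_0$ with $p$ orthogonal columns of equal length, all perpendicular to $x$. Because the adversary controls the sampling vectors, it can put outliers exactly at $(q^*,y^*)$. We add them in mirror-image pairs. They contribute curvature $\Omega(\Lambda/(p\Delta))$ along the escape directions, where the other samples contribute negative curvature $O(\Lambda)$. Further outliers, built from Hadamard matrices, cancel the gradient exactly. Although the gradient has $dp$ entries, $O(d)$ samples suffice, since each outlier vector has $d$ free coordinates.

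### 1.3 Related and Prior Works

**Outlier-Robust Phase Retrieval.** Hand [13] proved that the convex $\ell_1$ program tolerates a constant fraction of corrupted labels. Duchi and Ruan [12] gave local guarantees for its rank-one version. Corrupted sampling vectors are treated in [1, 4, 9, 10], by initialization followed by local refinement.

**Landscapes for Phase Retrieval.** Sun, Qu and Wright [21] analyzed least squares. McRae showed that, with $O(d)$ samples, rank $O(\log d)$ suffices for least squares [16] and constant rank suffices for the amplitude loss [17]. The proof of Theorem 1.5 adapts the second-order inequality of [17, Lemma 1]. For the rank-one $\ell_1$ loss, Davis, Drusvyatskiy and Paquette [11] located the stationary points, and Wang, Díaz and Jiang [24] showed that its benign population landscape does not transfer to the empirical objective. Ma and Fattahi [15] studied when the truth is a saddle point in $\ell_1$ matrix recovery. We know of no earlier lower bound covering all fidelity losses or all ranks below $d$ in this model.

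**Burer–Monteiro Factorizations.** Rank about $\sqrt{2n}$ suffices for smooth semidefinite programs with $n$ constraints and generic costs [3]. Examples with spurious minima at high rank appear in [2, 18, 20, 23, 25]. They design the objective or the whole measurement operator. Here the loss is chosen against the adversary, and most of the data are Gaussian. We borrow from [20, 23] the idea of prescribing the dual matrix at the bad point and then solving for the data. A $1/p$ guarantee for the objective value in MaxCut-type programs appears in [19].

## 2 Preliminary and Background

**Notation.** We write $\|\cdot\|_2$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the spectral, Frobenius and nuclear norms of a matrix. The orthogonal projection onto a subspace $V$ is $P_V$, and $\Pi=I-xx^\top$. The convex function $\Phi(X)=\sum_iw_i\ell(a_i^\top Xa_i,y_i)$ satisfies $F(Z)=\Phi(ZZ^\top)$. The subdifferential $\partial\ell$ and the right derivative $\ell'$ are taken in the first argument.

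**Concentration.** The next fact follows from Bernstein's inequality and a $1/4$-net of the sphere [22, Theorem 2.8.1 and Section 4.4].

**Lemma 2.1.** *Let $a_1,\dots,a_m$ be independent copies of a random vector $a\in\mathbb R^d$ with sub-Gaussian norm at most $L$. Let $|f|\le1$ and $\gamma>0$. If $m\ge C(L,\gamma)d$, then with probability at least $1-10^{-4}$,*
$$\Big\|\frac1m\sum_i f(a_i)a_ia_i^\top-\mathbb E f(a)aa^\top\Big\|_2\le\gamma .$$

**Hadamard Frames.** Let $D$ be the power of two in $[d,2d)$. Fix an orthonormal basis of $\mathbb R^d$. Take $d$ columns of a $D\times D$ Hadamard matrix, and read the rows as coordinates in this basis. We call the resulting $D$ vectors the *frame* of the basis. Their coordinates are $\pm1$, the average of $bb^\top$ over the frame is $I$, and

$$b^\top Ab=\operatorname{tr}A\quad\text{for every frame vector } b \text{ and every } A \text{ diagonal in the basis.} \tag{4}$$

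## 3 The Rank Lower Bound

In this section we set up the construction, state one lemma for each step, and deduce Theorem 1.4.

**Constants.** All constants depend only on $\epsilon$, and they are chosen in the following order. First take $\beta\le\epsilon/2000$ sufficiently small. Take $B\ge2$ such that $\Pr[\chi_m^2/m\notin[1/B,B]]\le\beta/2$ for all $m\ge1$. Put

$$\alpha=\frac{\epsilon}{10B^6},\qquad c_0=\frac{\alpha^2}{48B^4},\qquad c_1=\frac{c_0}{2B^5}.$$

Next take $\eta\le\alpha/8$ sufficiently small, and put $p_0=\lceil4/(\beta\eta^2)\rceil$. Finally take $c\le B^{-6}/6$ sufficiently small and $C$ sufficiently large. In Sections 3–5, $\Delta=c/p$.

**The Base Samples.** Fix a $p$-dimensional subspace $U\subseteq x^\perp$ and let $P=P_U$. For $a\in\mathbb R^d$, write $y=\langle a,x\rangle^2$ and $r=\|Pa\|_2^2/p$. Define

$$\mathcal Y=[1/B,B],\qquad \mathcal Q=[B^{-3},B^3],\qquad \mathcal R=\begin{cases}[1/B,B]&p\le p_0,\\ [1-\eta,1+\eta]&p>p_0.\end{cases}$$

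Let $\mu$ be $\mathcal N(0,I)$ conditioned on $y\in\mathcal Y$ and $r\in\mathcal R$. This event has probability at least $1-\beta$, by the choice of $B$ and Chebyshev's inequality. So $\mu$ is sub-Gaussian with a universal constant. Under $\mu$, the variables $y$ and $r$ are independent.

The adversary first replaces each clean sample outside this event by a fresh, correctly labeled draw from $\mu$. The resulting *base samples* are i.i.d. from $\mu$. It then overwrites the last few of them. Our probabilities include the fresh draws. This is harmless, because Theorem 1.4 asserts only that a corruption exists.

**Lemma 3.1.** *Fix $k\le\alpha n$. With probability at least $0.995$, the following holds. If the last $k$ base samples are overwritten by any pairs whose labels lie in $\mathcal Y$ and whose average of $aa^\top$ is at most $2B^5I$, then the result is an $\epsilon$-corruption satisfying* (2).

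*Proof.* By Markov's inequality, at most $\epsilon n/2$ samples are redrawn, with probability at least $0.999$. Also $k\le\epsilon n/2$. By Cauchy–Schwarz, conditioning changes $\mathbb E\,aa^\top=I$ and $\mathbb E\,yaa^\top=I+2xx^\top$ by $O(\sqrt\beta)\le\epsilon/4$. By Lemma 2.1, the averages over the first $n-k$ samples deviate by at most another $\epsilon/4$. Overwriting adds an error of at most $\alpha(3+2B^6)\le\epsilon/2$. □

**The Candidate Trap.** Let $\varphi(t)=\mathbb E_\mu\,\ell(tr,y)$ for $t>0$. This convex function is nonincreasing for $t\le B^{-2}$ and nondecreasing for $t\ge B^2$. Fix a minimizer $\kappa\in[B^{-2},B^2]$, and note that $\kappa\mathcal R\subseteq\mathcal Q$. For each $y$ the loss has countably many kinks, and $r$ has no atoms. By dominated convergence, $\varphi$ is therefore differentiable, and

$$\mathbb E_\mu\big[\ell'(\kappa r,y)\,r\big]=0. \tag{5}$$

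Let $X_0=(\kappa/p)P$, and fix $Z_0\in\mathbb R^{d\times p}$ with $Z_0Z_0^\top=X_0$. Then $a^\top X_0a=\kappa r$.

A *triple* is any $(q,y,g)$ with $q\in\mathcal Q$, $y\in\mathcal Y$ and $g\in\partial\ell(q,y)$. Let $\Lambda_+$ and $\Lambda_-$ be the suprema of $g$ and of $-g$ over all triples, and let $\Lambda=\max\{\Lambda_+,\Lambda_-\}$. Both suprema are finite by local boundedness. Both are nonnegative, because $(y,y,0)$ is a triple.

We call the loss *stiff* if $\Lambda>0$ and the following two conditions hold.

**(S1)** There is a triple $(q^*,y^*,g^*)$ such that, for all $q$ near $q^*$,
$$\ell(q,y^*)\ge\ell(q^*,y^*)+g^*(q-q^*)+\frac{c_1\Lambda}{\Delta}(q-q^*)^2 .$$

**(S2)** There are triples $(q_\pm,y_\pm,g_\pm)$ with $q_\pm\in\kappa\mathcal R$, $g_+\ge c_1\Lambda$ and $g_-\le-c_1\Lambda$.

Stiffness does not depend on the samples.

**Lemma 3.2** (Accuracy Forces Curvature). *If $\ell$ is not stiff, then with probability at least $0.99$ some $\epsilon$-corruption satisfies* (2), (3) *and (i).*

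**Lemma 3.3** (Curvature Creates a Trap). *If $\ell$ is stiff, then with probability at least $0.99$ some $\epsilon$-corruption satisfies* (2), (3) *and (ii).*

*Proof of Theorem 1.4.* One of the two lemmas applies to every loss. The loss $|q-y|$ is stiff with $\Lambda=1$. Indeed, the triple $(1,1,0)$ gives (S1). Since $|\ell'|=1$ everywhere, (5) gives (S2). □

## 4 Accuracy Forces Curvature

*Proof of Lemma 3.2.* Let $k=D\lfloor\alpha n/D\rfloor\ge\alpha n/2$, and define, using the base samples,
$$\Phi_0(X)=\frac1n\sum_{i\le n-k}\ell(a_i^\top Xa_i,y_i).$$
At $X_0$ each summand lies in $[0,B^3\Lambda]$. By Hoeffding's inequality, with probability at least $0.99$ the event of Lemma 3.1 holds together with

$$\Phi_0(X_0)\le\varphi(\kappa)+c_0\Lambda. \tag{6}$$

On this event, suppose that $F$ is $\Delta$-accurate for every $\epsilon$-corruption satisfying (2) and (3). We show that $\ell$ is stiff.

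**A family of tests.** For $s\in(0,2B^3]$ and $\bar y\in\mathcal Y$, let
$$M=I+(s-1)xx^\top+(\bar y/\kappa-1)P .$$
Take the frame of a basis containing $x$ and a basis of $U$. Overwrite the last $k$ samples with $k/D$ copies of each pair $(M^{1/2}b,\bar y)$. By (4), every such vector $a$ has
$$\langle a,x\rangle^2=s,\qquad a^\top X_0a=\bar y,\qquad \|a\|_2^2=\operatorname{tr}M .$$
Thus (3) holds, and Lemma 3.1 gives (2). If $\Lambda=0$, then $F(Z_0)=0$, which contradicts accuracy. So $\Lambda>0$.

Let $\widehat Z$ be a global minimizer, and put $\widehat X=\widehat Z\widehat Z^\top$ and $u=\langle M,\widehat X\rangle$. The matrix $\Pi\widehat X\Pi$ is positive semidefinite, with rank at most $p$ and norm at most $\Delta$. Hence

$$s(1-\Delta)\le u\le s(1+\Delta)+B^3c .$$

Jensen's inequality and $\Phi_0\ge0$ give $F(\widehat Z)\ge(k/n)\ell(u,\bar y)$. Suppose that $X'\succeq0$ has rank at most $p$, and that $a^\top X'a=q'$ for every planted vector $a$. Optimality of $\widehat Z$ then gives

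$$\Phi_0(X')\ge\frac kn\big(\ell(u,\bar y)-\ell(q',\bar y)\big). \tag{7}$$

The left side does not depend on $\bar y$, so we may take a supremum over $\bar y$.

**Comparing the two slopes.** Take $s=B^{-3}/3$ and $X'=3xx^\top$. Then $u\le2s$ and $q'=3s=\min\mathcal Q$. By convexity, (7) gives $\Phi_0(3xx^\top)\ge\alpha s\Lambda_-/2$. On the other hand, $\ell(3y,y)\le2B\Lambda_+$ for $y\in\mathcal Y$. So $\Lambda_-\le12B^4\Lambda_+/\alpha$, and therefore

$$\alpha\Lambda_+/2\ge2c_0\Lambda. \tag{8}$$

**Proof of (S1).** Take $s=2B^3$ and $X'=(1-2\Delta)xx^\top$. Then $q'\ge B^3$ and $u-q'\ge\Delta$. By (7) and (8), $\Phi_0(X')\ge2c_0\Delta\Lambda$. Hence some $y^*\in\mathcal Y$ satisfies
$$A:=\ell(y^*-h,y^*)\ge2c_0\Delta\Lambda,\qquad\text{where } h=2\Delta y^* .$$

Consider the parabola
$$\pi(q)=\frac{A}{2h^2}(q-y^*)(q-y^*-h).$$
The continuous function $\ell(\cdot,y^*)-\pi$ vanishes at $y^*-h$ and at $y^*$, and it is nonnegative at $y^*+h$. Its minimum on $[y^*-h,y^*+h]\subseteq\mathcal Q$ is therefore attained at an interior point $q^*$. Near this point,
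$$\ell(q,y^*)\ge\ell(q^*,y^*)+\pi'(q^*)(q-q^*)+\frac A{2h^2}(q-q^*)^2 .$$
By convexity, $g^*=\pi'(q^*)$ is a subgradient. Finally, $A/(2h^2)\ge c_0\Lambda/(4B^2\Delta)\ge c_1\Lambda/\Delta$.

**Proof of (S2).** Take $s=2B^3$ and $X'=X_0$. Then $q'=\bar y$ and $u\ge B^3+1$. By (7) and (8), $\Phi_0(X_0)\ge2c_0\Lambda$. By (6), $\varphi(\kappa)\ge c_0\Lambda$.

Write $g=\ell'(\kappa r,y)$. Convexity gives $\ell(\kappa r,y)\le g\cdot(\kappa r-y)\le B^3|g|$. Thus $\mathbb E_\mu|g|r\ge c_0\Lambda/B^4$. By (5), the positive and negative parts of $gr$ each have mean at least $c_0\Lambda/(2B^4)$. Since $r\le B$, the variable $g$ takes a value at least $c_1\Lambda$ and a value at most $-c_1\Lambda$. □

## 5 Curvature Creates a Trap

This section proves Lemma 3.3. Constants in $O(\cdot)$ may depend on $B$, $\alpha$ and $c_1$, but not on $\eta$, $p_0$ or $c$. By taking $C$ large, we ensure that $D/n\le\eta$.

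Split $\mathbb R^d=U\oplus W\oplus N$ orthogonally, where
$$N=\begin{cases}U^\perp&p\le p_0,\\ \operatorname{span}(x)&p>p_0.\end{cases}$$
Curvature will block escape into $N$, and a positive block of the matrix of slopes will block escape into $W$. For $q\in\mathcal Q$, let
$$T_q=\sqrt{q/\kappa}\,P+(I-P).$$
If $\|Pb\|_2^2=p$, then $a=T_qb$ satisfies

$$a^\top X_0a=q,\qquad\|a\|_2^2=\|b\|_2^2+(q/\kappa-1)p. \tag{9}$$

The first lemma constructs the mirror-image pairs, which we call *pins*.

**Lemma 5.1.** *Let $m=\lfloor\eta n\rfloor$. There are $2m$ vectors of the form $T_{q^*}b$, with $\|Pb\|_2^2=p$ and $\|b\|_2^2=d$, whose average of $aa^\top$ is at most $2B^5I$, and such that every symmetric $H$ satisfies*

$$\sum_{\rm pins}(a^\top Ha)^2\ge\frac{4mq^*}{\kappa}\|PHP_N\|_F^2. \tag{10}$$

*If $m\ge p(p+1)/2$, the sum is also positive for every nonzero $H$ with $H=PHP$.*

*Proof.* Draw $b_U,b_W,b_N$ independently and uniformly from the spheres of radius $\sqrt{\dim}$ in the three subspaces, and put $v=b_U+b_W$. Take $m$ independent copies of the pair $T_{q^*}(v\pm b_N)$.

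The vector $v\otimes b_N$ is isotropic in a space of dimension at most $p_0d$. One of its factors has length at most $\sqrt{p_0}$. Conditioning on that factor shows that its sub-Gaussian norm is at most a universal constant times $\sqrt{p_0}$. Apply Lemma 2.1 to $v$, $b_N$ and $v\otimes b_N$. With positive probability, the average of $vv^\top+b_Nb_N^\top$ is at most $2I$, and for all matrices $A$ the average of $(v^\top Ab_N)^2$ is at least $\frac12\|P_{N^\perp}AP_N\|_F^2$.

Within a pair, the two values of $a^\top Ha$ differ by $4v^\top T_{q^*}Hb_N$. Their squares therefore sum to at least $8(v^\top T_{q^*}Hb_N)^2$. Taking $A=T_{q^*}H$ and using $U\subseteq N^\perp$ gives (10).

A nonzero quadratic form on $U$ is almost surely nonzero at $b_U$. Hence $p(p+1)/2$ independent matrices $b_Ub_U^\top$ almost surely span the symmetric matrices on $U$. This gives the last claim. □

The pins receive the label $y^*$. The second lemma adds outliers that cancel the gradient.

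**Lemma 5.2.** *With probability at least $0.99$, some $\epsilon$-corruption contains the pins, satisfies* (2) *and* (3)*, and has the following property. There are slopes $g_i\in\partial\ell(a_i^\top X_0a_i,y_i)$, equal to $g^*$ on the pins, with*

$$S:=\frac1n\sum_i g_ia_ia_i^\top=\eta\Lambda P_W+Q,\qquad Q=P_NQP_N,\qquad\|Q\|_2=O(\Lambda). \tag{11}$$

*Proof.* A *block* of size $j$ for a triple $(q,y,g)$ consists of $j/D$ copies of each pair $(T_qb,y)$, all with slope $g$. Here $b$ runs over the frame of a basis that diagonalizes $P$. By (4) and (9), the slopes are valid. The block's contribution to $S$ is

$$\frac{jg}{n}T_q^2=\frac{jqg}{n}\Big(\frac P\kappa+\frac{I-P}q\Big). \tag{12}$$

Put $\theta=\alpha c_1/(4B^3)$. Besides the pins, we plant three blocks, of sizes
$$k_\pm=D\Big\lfloor\frac{\theta\Lambda n}{Dq_\pm|g_\pm|}\Big\rfloor,\qquad k_0=D\Big\lfloor\frac{\alpha n}{4D}\Big\rfloor .$$
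Each of the four groups has at most $\alpha n/4$ members, and their total size $k$ is deterministic.

Call a symmetric matrix *negligible* if it equals $R+Q$, where $R$ and $Q$ are symmetric, $\|R\|_2=O(\eta\Lambda)$, and $Q$ is as in (11).

*The base samples.* Give them the slopes $g=\ell'(\kappa r,y)$, and let $V=(U+\operatorname{span}(x))^\perp$. Both $\mu$ and $g$ are invariant under orthogonal maps of $U$, of $\operatorname{span}(x)$ and of $V$. Hence
$$\mathbb E_\mu[g\,aa^\top]=\mathbb E_\mu[gr]\,P+\mathbb E_\mu[gy]\,xx^\top+\mathbb E_\mu[g]\,P_V .$$
The first term vanishes by (5), and the second is supported on $N$. If $p\le p_0$, the third is also supported on $N$. If $p>p_0$, then (5) gives $|\mathbb E_\mu g|=|\mathbb E_\mu g(1-r)|\le\eta\Lambda$.

With probability at least $0.99$, the event of Lemma 3.1 holds and, by Lemma 2.1, the average over the first $n-k$ samples is within $\eta\Lambda$ of this mean. Assume both from now on. The contribution of the base samples is then negligible.

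*The pins.* There are at most $2\eta n$ of them, so they contribute $O(\eta\Lambda)$.

*Two opposing blocks.* Use the triples $(q_\pm,y_\pm,g_\pm)$ with sizes $k_\pm$. By (12), together they contribute
$$\theta\Lambda\Big(\frac1{q_+}-\frac1{q_-}\Big)(I-P)+O(\Lambda D/n).$$
If $p\le p_0$, the main term is supported on $N$. If $p>p_0$, it is $O(\eta\Lambda)$, because $q_\pm\in\kappa[1-\eta,1+\eta]$. In either case the contribution is negligible.

*Correcting the trace.* Write the sum so far as $R'+Q$, as in the definition of negligible. For the third block we want a triple $(q_0,y_0,g_0)$ with
$$q_0g_0=-\frac{\kappa n}{pk_0}\operatorname{tr}(PR')=O(\eta\Lambda).$$
The graph of $\partial\ell(\cdot,y_\pm)$ is a continuous monotone curve through $(y_\pm,0)$ and $(q_\pm,g_\pm)$. So the product $qg$ takes every value in $[-c_1\Lambda/B^3,\,c_1\Lambda/B^3]$ on triples. For small $\eta$, the required triple exists.

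By (12), this block contributes $O(\eta\Lambda)$ and cancels $\operatorname{tr}(PR')$. The sum is now $R+Q$, with $\|R\|_2=O(\eta\Lambda)$ and $\operatorname{tr}(PR)=0$.

*Exact cancellation.* Let
$$E=\frac n{k_+g_+}\,T_{q_+}^{-1}\big(\eta\Lambda P_W-R\big)T_{q_+}^{-1}.$$
Then $\operatorname{tr}(PE)=0$. Since $k_+g_+/n\ge\theta\Lambda/(2B^3)$, we also have $\|E\|_2=O(\eta)\le\epsilon$ for small $\eta$.

Replace the vectors of the positive block by $T_{q_+}(I+E)^{1/2}b$, where $b$ now runs over the frame of an eigenbasis of $(I+E)^{1/2}P(I+E)^{1/2}$. By (4),
$$\|P(I+E)^{1/2}b\|_2^2=\operatorname{tr}\big(P(I+E)\big)=p .$$
So each new vector still has $a^\top X_0a=q_+$, and it keeps the slope $g_+$. The block's contribution changes by exactly $\eta\Lambda P_W-R$, which proves (11).

Every group has labels in $\mathcal Y$ and an average of $aa^\top$ at most $2B^5I$. So Lemma 3.1 gives (2). Equation (9) and $\|E\|_2\le\epsilon$ give (3). □

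*Proof of Lemma 3.3.* Use the corruption from Lemma 5.2. Let $Z$ be close to $Z_0$, and put $H=ZZ^\top-X_0$. Apply (S1) to the pins and the subgradient inequality to all other samples:

$$F(Z)-F(Z_0)\ge\langle S,H\rangle+\frac{c_1\Lambda}{\Delta n}\sum_{\rm pins}(a^\top Ha)^2. \tag{13}$$

By (11), $SX_0=0$, and
$$\langle S,H\rangle\ge\eta\Lambda\|P_WZ\|_F^2-O(\Lambda)\|P_NZ\|_F^2 .$$
Near $Z_0$, all $p$ squared singular values of $PZ$ are at least $\kappa/(2p)$. Therefore
$$\|PHP_N\|_F^2=\|(PZ)(P_NZ)^\top\|_F^2\ge\frac\kappa{2p}\|P_NZ\|_F^2 .$$
Combine this with (10), and use $2m\ge\eta n$, $q^*\ge B^{-3}$ and $p\Delta=c$. We obtain

$$F(Z)-F(Z_0)\ge\eta\Lambda\|P_WZ\|_F^2+\Big(\frac{c_1\eta}{B^3c}-O(1)\Big)\Lambda\|P_NZ\|_F^2 .$$

For small $c$, both coefficients are positive. So $Z_0$ is a local minimizer.

If $F(Z)=F(Z_0)$, then $Z=PZ$, so $H=PHP$ and $\langle S,H\rangle=0$. By (13), the sum over the pins vanishes. When $p\le c\sqrt n$ and $c^2\le\eta/2$, we have $p(p+1)/2\le m$, and Lemma 5.1 forces $H=0$. □

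**Remark.** The range of strictness is optimal up to a constant factor. If $p(p+1)/2>n$, then every $p$-dimensional subspace supports a nonzero symmetric $H$ with $a_i^\top Ha_i=0$ for all $i$. No local minimizer of rank $p$ can then be strict.

## 6 A Matching Upper Bound

The following growth estimate is proved in Appendix A. It is a weighted form of estimates used for PhaseLift [6, 13].

**Lemma 6.1.** *Let $\epsilon\le\epsilon_0$ and $n\ge Cd$, for a universal constant $C$. With probability at least $0.99$, the following holds for every $\epsilon$-corruption, where $G$ indexes the unchanged samples. Admissible weights exist. For all admissible $w$ and all $X\succeq0$, the matrix $H=X-xx^\top$ satisfies*
$$\sum_{i\in G,\ y_i\le4}w_i|a_i^\top Ha_i|\ge\frac{\|H\|_*}{50},\qquad\sum_{i\notin G}w_i|a_i^\top Ha_i|\le3\delta\|H\|_* .$$

*Proof of Theorem 1.5.* Let $\tau=4800/(p-1)\le1$. Let $h_\tau(u)$ equal $u^2/(2\tau)$ for $|u|\le\tau$, and $|u|-\tau/2$ otherwise. Use the loss
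$$\ell(q,y)=\mathbf 1\{y\le4\}\,h_\tau(q-y).$$
The function $h_\tau$ is $1$-Lipschitz and at least $|u|-\tau/2$. So Lemma 6.1 gives

$$\Phi(X)-\Phi(xx^\top)\ge\frac{\|H\|_*}{60}-\frac\tau2\qquad(X\succeq0). \tag{14}$$

In particular, $F$ attains its minimum.

Let $Z$ be a local minimizer. Put $X=ZZ^\top$, $q_i=a_i^\top Xa_i$ and $S=\nabla\Phi(X)$. Stationarity gives $SZ=0$, so by convexity

$$\Phi(X)-\Phi(xx^\top)\le\langle S,X-xx^\top\rangle=-x^\top Sx. \tag{15}$$

Take a unit vector $u\perp Z^\top x$ and perturb $Z$ to $Z+txu^\top$. Then $q_i$ changes by $2t\langle a_i,x\rangle\langle Z^\top a_i,u\rangle+t^2\langle a_i,x\rangle^2$. The derivative of the loss is $(1/\tau)$-Lipschitz, and the loss is affine near every $q>5$. Letting $t\to0$, local minimality gives
$$-x^\top Sx\le\frac2\tau\sum_{i:\,q_i\le5}w_i\langle a_i,x\rangle^2\langle Z^\top a_i,u\rangle^2 .$$

Sum this over $p-1$ orthonormal choices of $u$. Because $\langle Z^\top a_i,u\rangle=\langle Z^\top\Pi a_i,u\rangle$, we have
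$$\sum_u\langle Z^\top a_i,u\rangle^2\le\min\{q_i,\ a_i^\top\Pi X\Pi a_i\}.$$
For $q_i\le5$ we also have $\langle a_i,x\rangle^2\le5+|a_i^\top Ha_i|$. Hence
$$-(p-1)\,x^\top Sx\le\frac{10}\tau\sum_iw_i\big(a_i^\top\Pi X\Pi a_i+|a_i^\top Ha_i|\big)\le\frac{40}\tau\|H\|_* .$$
The last step uses admissibility and $\operatorname{tr}(\Pi X\Pi)\le\|H\|_*$. Thus $-x^\top Sx\le\|H\|_*/120$. With (14) and (15), this gives $\|H\|_*\le60\tau\le C/p$.

Now let $p=d$ and $\ell=|q-y|$. By Lemma 6.1, $xx^\top$ is the unique minimizer of $\Phi$ over $X\succeq0$. The rest is the standard full-rank argument (see [5]). Write a local minimizer as $Z=X^{1/2}O$ with $O$ orthogonal. The map $X'\mapsto(X')^{1/2}O$ is continuous, so $X$ is a local minimizer of the convex function $\Phi$ on the semidefinite cone. Hence $X=xx^\top$. □

*Proof of Corollary 1.6.* The upper bound is Theorem 1.5. For the lower bound, let $p<d$ and $p\le c/\Delta$. Uniform weights are admissible for the corruption in Theorem 1.4. Under (i), $F$ is not $\Delta$-accurate. Under (ii), it has a local minimizer with error at least $1$. □

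## 7 Conclusions and Future Directions

For fidelity losses with spectrally certified weights, a constant fraction of corrupted pairs raises the rank needed for exact recovery at every local minimizer from a constant to $d$. For approximate recovery, the required rank is $\Theta(\min\{1/\Delta,d\})$. Within this class, mild overparameterization cannot turn the local guarantee of [1] into a global landscape guarantee.

Our constants depend on $\epsilon$, and we have not determined their optimal order as $\epsilon\to0$. Our results also concern the existence of traps, not the trajectory of a particular algorithm. It would be interesting to know whether a corruption satisfying (2) can trap a randomly initialized descent method.

## A Omitted Proof in Section 6

*Proof of Lemma 6.1.* Expectations in this proof are Gaussian. Let $f_1(y)=\mathbf 1\{1<y\le4\}$, and put
$$m_1=\mathbb Ef_1(y)\approx0.272,\qquad m_2=\mathbb Ef_1(y)y\approx0.540 .$$
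Let $f_2(y)=\mathbf 1\{y\le1\}-\rho f_1(y)$, where $\rho\approx0.368$ is chosen so that $\mathbb Ef_2(y)y=0$. Then $\mathbb Ef_2>1/2$, and
$$\mathbb Ef_1(y)aa^\top=m_1\Pi+m_2xx^\top,\qquad\mathbb Ef_2(y)aa^\top=(\mathbb Ef_2)\,\Pi .$$

With probability at least $0.99$, the clean samples have three properties.

(a) For $f\in\{1,f_1,f_2\}$, the average of $f(y_i)a_ia_i^\top$ is within $\delta/2$ of its mean. This is Lemma 2.1.

(b) For every set $J$ of at most $j=\lceil6\epsilon_0n\rceil$ indices, $\frac1n\sum_{i\in J}a_ia_i^\top\preceq\delta I$. Indeed, a $j\times d$ Gaussian matrix has norm above $\sqrt j+\sqrt d+t$ with probability at most $e^{-t^2/2}$ [8]. Take $t=\sqrt{\delta n}/2$ and a union bound over at most $(en/j)^j$ sets, with $\epsilon_0$ small.

(c) For all $h$, we have $\frac1n\sum_if_1(y_i)|\langle a_i,h\rangle|\ge\|h\|_2/7$. Indeed, the mean is at least
$$m_1\max\big\{|\langle h,x\rangle|,\ \sqrt{2/\pi}\,\|\Pi h\|_2\big\}\ge\|h\|_2/6 .$$
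By symmetrization and contraction [14], the largest deviation over unit vectors $h$ has expectation at most $4\sqrt{d/n}$. Now apply Markov's inequality.

By (a), the uniform weights on $G$ are admissible. Let $w$ be any admissible vector, and let $w^\circ$ equal $w$ on $G$ and zero elsewhere. The numbers $n|w_i^\circ-1/n|$ lie in $[0,1]$ and sum to at most $6\epsilon_0n$. They therefore form a convex combination of indicators of sets as in (b). Hence, on the clean vectors,
$$\sum_i|w_i^\circ-1/n|\,a_ia_i^\top\preceq\delta I .$$

Combining this with (a), and with (c) through Cauchy–Schwarz, gives

$$\Big\|\sum_{i\in G}w_if(y_i)a_ia_i^\top-\mathbb Ef(y)aa^\top\Big\|_2\le2\delta,\qquad\sum_{i\in G}w_if_1(y_i)|\langle a_i,h\rangle|\ge\frac{\|h\|_2}8. \tag{16}$$

Taking $f=1$ and using admissibility gives $\sum_{i\notin G}w_ia_ia_i^\top\preceq3\delta I$. This proves the second inequality of the lemma.

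For the first, write $H=xh^\top+hx^\top+\Pi X\Pi$ and $t=\operatorname{tr}(\Pi X\Pi)$. Then $\|H\|_*\le2\|h\|_2+t$. A good sample with $f_1(y_i)=1$ has $|\langle a_i,x\rangle|>1$, so (16) gives

$$\sum_{i\in G}w_if_1(y_i)|a_i^\top Ha_i|\ge\frac{\|h\|_2}4-2t. \tag{17}$$

Let $A$ be the sum we wish to bound. Then $A\ge\|h\|_2/4-2t$. Applying (16) to $f_2$ also gives $A\ge t/2-2\delta\|H\|_*$. Therefore
$$\|H\|_*\le8A+17t\le42A+68\delta\|H\|_*,$$
and so $A\ge\|H\|_*/50$. □

## B A Counter-Example with Weight Decay

This appendix marks a limit of Theorem 1.4. Its trap lies at a nonzero scale $\kappa$, and enough weight decay removes that scale. The example uses an observation from [1]: positive semidefinite summands can only increase a matrix, so it is useful to control the second eigenvalue.

**Proposition B.1.** *On the event constructed in Appendix A, for every $\epsilon$-corruption and all admissible weights, the following rank-one objective is $0$-benign:*
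$$F(z)=\sum_iw_if_1(y_i)\big(y_i-\langle a_i,z\rangle^2\big)_++\lambda\|z\|_2^2,\qquad\lambda=\tfrac25 .$$

*Proof.* Write $F(z)=\Phi(zz^\top)$, where $\Phi$ now includes the term $\lambda\operatorname{tr}X$. Put $\sigma=\lambda/m_2\approx0.741$. For all real $u$, we have $(-u)_+\ge-\sigma u+|u|/20$. So (16) and (17) give, for $X\succeq0$,
$$\Phi(X)-\Phi(xx^\top)\ge(\lambda-\sigma m_1)t+\frac1{20}\Big(\frac{\|h\|_2}4-2t\Big)-5\delta\|H\|_*\ge\Big(\frac1{160}-5\delta\Big)\|H\|_* .$$
Thus $xx^\top$ is the unique minimizer of $\Phi$.

Let $Y=\sum_iw_if_1(y_i)a_ia_i^\top$, so that $Y\preceq m_1\Pi+m_2xx^\top+5\delta I$. At a local minimizer $z\ne0$, the chain rule gives $Sz=0$ for some $S\in\partial\Phi(zz^\top)$. Every such $S$ satisfies $S\succeq\lambda I-Y$, which is positive definite on $x^\perp$. So $S$ has at most one nonpositive eigenvalue. That eigenvalue is $0$, and hence $S\succeq0$. By convexity,
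$$\Phi(xx^\top)\ge\Phi(zz^\top)+x^\top Sx\ge\Phi(zz^\top),$$
which forces $z=\pm x$.

Finally, near the origin $F(z)=F(0)+z^\top(\lambda I-Y)z$. Since $x^\top Yx\ge m_2-2\delta>\lambda$, the origin is not a local minimizer. □
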